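# A Short Proof of the Backward Error Bound for the Exponential of a Block Triangular Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling and squaring with diagonal Padé approximants, applied to a $2\times2$ block triangular matrix, returns in exact arithmetic the exponential of a perturbed matrix of the same structure. Under the usual spectral conditions on the scaled diagonal blocks, Al-Mohy bounded the relative perturbation of the off-diagonal block in terms of the norms of the diagonal blocks alone. His proof passes through the Fréchet derivative of an enlarged problem. We obtain the theorem by replacing each block by its norm and reading off one entry of an inequality between $2\times2$ matrices. No Fréchet derivative, norm of the full matrix, or formula for the off-diagonal block of a matrix power is needed. The argument covers all consistent norms, and the same inequality bounds the backward errors in the diagonal blocks.

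## 1. Introduction

Exponential integrators [4] and option pricing methods [8] require the exponential of a matrix

$$
T=\begin{bmatrix}A&E\\0&B\end{bmatrix},\qquad A\in\mathbb C^{n\times n},\quad B\in\mathbb C^{d\times d},\quad E\in\mathbb C^{n\times d}. \tag{1.1}
$$

Al-Mohy [1] develops a scaling and squaring algorithm for this problem, extending the work of Al-Mohy and Higham [2] on the case $A=B$. His main theorem [1, Thm. 3.2] is a backward error bound which allows the scaling parameter to be chosen without reference to $E$. We give a simpler proof of that theorem. Our tool, the matrix of block norms, is classical: see Ostrowski [9] and the *matricial norms* of Deutsch [5]. Our contribution is its application to this bound.

The rest of this section fixes the notation. Section 2 states and proves the theorem. In section 3 we record what else the proof gives and compare it with the existing one. Section 4 contains concluding remarks.

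We assume throughout that the norms on the three block spaces are consistent, meaning that $\|XY\|\le\|X\|\,\|Y\|$ for products of blocks. This includes the norms subordinate to any vector norms on $\mathbb C^n$ and $\mathbb C^d$, as well as the Frobenius norm. Inequalities between real matrices are entrywise, and $\rho$ is the spectral radius.

Let $f$ be analytic on a disc containing the eigenvalues of $A$ and $B$, and let $\Gamma$ be a positively oriented circle in the disc that encloses them. Following [1], write

$$
\mathcal D_f(A,B,E)=\frac1{2\pi \mathrm i}\int_\Gamma f(z)(zI-A)^{-1}E(zI-B)^{-1}\,\mathrm dz .
$$

The integrand is the $(1,2)$ block of $f(z)(zI-T)^{-1}$. Hence $\mathcal D_f(A,B,E)$ is the $(1,2)$ block of $f(T)$, and it is linear in $E$.

**Definition 1.1.** For $T$ partitioned as in (1.1), let

$$
N(T)=\begin{bmatrix}\|A\|&\|E\|\\0&\|B\|\end{bmatrix}.
$$

The map $N$ is continuous, and for matrices partitioned in this way and $c\in\mathbb C$,

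$$
N(cT)=|c|N(T),\qquad N(T_1+T_2)\le N(T_1)+N(T_2),\qquad N(T_1T_2)\le N(T_1)N(T_2). \tag{1.2}
$$

These are the norm axioms and consistency, read block by block. In particular, the $(1,2)$ entry of the last relation is $\|A_1E_2+E_1B_2\|\le\|A_1\|\|E_2\|+\|E_1\|\|B_2\|$.

## 2. Backward error analysis

We first recall the setting of Al-Mohy and Higham [3, sect. 3], in which the theorem is stated. For $m\ge1$, let $r_m(z)=q_m(-z)/q_m(z)$ be the $[m/m]$ Padé approximant to $\mathrm e^z$, and let $\mu_m$ be the least modulus of a zero of $q_m$. The function $\mathrm e^{-z}r_m(z)=1+O(z^{2m+1})$ has neither zeros nor poles in the disc $|z|<\mu_m$. It therefore has an analytic logarithm $g$ on that disc with $g(0)=0$. Write

$$
g(z)=\sum_{k\ge 2m+1}a_kz^k,\qquad \widetilde g(x)=\sum_{k\ge 2m+1}|a_k|x^k,\qquad \widetilde g\,'(x)=\sum_{k\ge 2m+1}k|a_k|x^{k-1}, \tag{2.1}
$$

where $x\ge0$ and a divergent series of nonnegative terms has the value $+\infty$. The functions $g$ and $\widetilde g$ are denoted by $g_{2m+1}$ and $\widetilde g_{2m+1}$ in [1].

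The first series converges to $g(Z)$ at every matrix $Z$ with $\rho(Z)<\mu_m$ [6, Thm. 4.7]. On the set

$$
\Omega_m^{(n)}=\{\,Z\in\mathbb C^{n\times n}:\ \rho(\mathrm e^{-Z}r_m(Z)-I)<1,\ \ \rho(Z)<\mu_m\,\}
$$

it represents the principal logarithm $\log(\mathrm e^{-Z}r_m(Z))$ [3, sect. 3]. This last fact, also taken as given in [1], serves only to match the two definitions of $g$. For completeness it is checked in Appendix A.

If $\rho(2^{-s}T)<\mu_m$, then $r_m(z)=\mathrm e^{z+g(z)}$ gives

$$
r_m(2^{-s}T)^{2^s}=\exp\bigl(T+2^sg(2^{-s}T)\bigr)=\exp\begin{bmatrix}A+\Delta A&E+\Delta E\\0&B+\Delta B\end{bmatrix},
$$

with the backward errors

$$
\Delta A=2^sg(2^{-s}A),\qquad \Delta B=2^sg(2^{-s}B),\qquad \Delta E=\mathcal D_g(2^{-s}A,2^{-s}B,E).
$$

The following statement contains [1, Thm. 3.2], which assumes that $2^{-s}A\in\Omega_m^{(n)}$, that $2^{-s}B\in\Omega_m^{(d)}$, and that the norm is subordinate.

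**Theorem 2.1.** *Let $A$, $B$, and $E\neq0$ be as in (1.1), and let $s\ge0$ be an integer for which $2^{-s}A$ and $2^{-s}B$ have spectral radii less than $\mu_m$. Then, for any consistent norms,*

$$
\frac{\|\Delta E\|}{\|E\|}\le\widetilde g\,'(\eta),\qquad \eta=2^{-s}\max(\|A\|,\|B\|). \tag{2.2}
$$

*Proof.* We may assume that $\widetilde g\,'(\eta)$ is finite, and then so is $\widetilde g(\eta)$. Put

$$
S=\begin{bmatrix}2^{-s}A&E\\0&2^{-s}B\end{bmatrix},\qquad M=\begin{bmatrix}\eta&\|E\|\\0&\eta\end{bmatrix}.
$$

Since $\rho(S)<\mu_m$ and $N(S)\le M$, the rules (1.2) give

$$
N\bigl(g(S)\bigr)\le\sum_k|a_k|\,N(S)^k\le\sum_k|a_k|\,M^k=\sum_k|a_k|\begin{bmatrix}\eta^k&k\eta^{k-1}\|E\|\\0&\eta^k\end{bmatrix}. \tag{2.3}
$$

The $(1,2)$ entry is $\|\Delta E\|$ on the left and $\widetilde g\,'(\eta)\|E\|$ on the right. $\square$

## 3. New and existing proofs

### 3.1. New proof

Two more conclusions can be read from the first inequality in (2.3). Keep the hypotheses of Theorem 2.1, suppose that $\widetilde g\,'(\eta)<\infty$, and set $x=\|2^{-s}A\|$ and $y=\|2^{-s}B\|$.

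First, the diagonal entries give the known bounds $\|\Delta A\|\le2^s\widetilde g(x)$ and $\|\Delta B\|\le 2^s\widetilde g(y)$ [1, Eq. (3.6)]. Termwise comparison shows that $\widetilde g(t)\le t\,\widetilde g\,'(\eta)$ for $0\le t\le\eta$. Thus, for a tolerance $u$, the condition $\widetilde g\,'(\eta)\le u$ implies

$$
\|\Delta A\|\le u\|A\|,\qquad\|\Delta B\|\le u\|B\|,\qquad\|\Delta E\|\le u\|E\|.
$$

This is the whole exact-arithmetic guarantee behind the choice of $s$ in [1, Alg. 4.1].

Second, for $x\ne y$ the $(1,2)$ entry of $N(S)^k$ is $\|E\|(x^k-y^k)/(x-y)$. Hence (2.2) sharpens to

$$
\frac{\|\Delta E\|}{\|E\|}\le\frac{\widetilde g(x)-\widetilde g(y)}{x-y}.
$$

When $y=0$, this bound is smaller than (2.2) by a factor of at least $2m+1$.

### 3.2. Existing proof

The proof in [1] combines three ingredients. Here $L_f(X,Z)$ is the Fréchet derivative of $f$ at $X$ in the direction $Z$.

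1. An identity of Kenney and Laub [7, Lem. 1.1] turns the off-diagonal block into a derivative:
$$
L_f\left(\begin{bmatrix}A&0\\0&B\end{bmatrix},\begin{bmatrix}0&E\\0&0\end{bmatrix}\right)=\begin{bmatrix}0&\mathcal D_f(A,B,E)\\0&0\end{bmatrix}.
$$

2. A theorem of Al-Mohy and Higham [2, Thm. 3.2] supplies the estimate $\|L_g(X,Z)\|\le\widetilde g\,'(\|X\|)\|Z\|$. This is already the case $A=B$ of the desired bound. It rests on termwise Fréchet differentiation of a matrix power series, which yields the double sum $\sum_ka_k\sum_{j=1}^kX^{j-1}ZX^{k-j}$.

3. The estimate is transferred back to the blocks by means of a norm on matrices of order $n+d$ satisfying
$$
\left\|\begin{bmatrix}A&0\\0&B\end{bmatrix}\right\|=\max(\|A\|,\|B\|),\qquad\left\|\begin{bmatrix}0&E\\0&0\end{bmatrix}\right\|=\|E\|.
$$
For subordinate norms this requires a suitable vector norm on $\mathbb C^{n+d}$. For the Frobenius norm the first identity fails.

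The bounds for $\Delta A$ and $\Delta B$ are then taken separately from [3].

The proof in section 2 shares the majorant $\widetilde g$ with this argument, as the statement requires, but uses none of the three ingredients. It proves the case $A=B$ together with all the others.

One could also avoid the derivative by expanding the $(1,2)$ block of $T^k$ as $\sum_{j=1}^kA^{k-j}EB^{j-1}$, a formula used in [8, sect. 2.2] and [4, sect. 2], and estimating each term. Taking block norms before forming powers makes this expansion unnecessary too. The only powers computed in the proof are those of the $2\times2$ matrix $M$.

## 4. Concluding remarks

All three backward error bounds are entries of the inequality $N(g(S))\le\widetilde g(N(S))$. The derivative in (2.2) appears because $M$ is a triangular matrix with a repeated eigenvalue.

It is asked in [1, sect. 6] whether $\|A\|$ and $\|B\|$ in the bound can be replaced by $\alpha_p(A)$ and $\alpha_p(B)$, where

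$$
\alpha_p(X)=\max\bigl(\|X^{2p}\|^{1/(2p)},\|X^{2p+2}\|^{1/(2p+2)}\bigr),\qquad p\ge1.
$$

In general, no finite bound depending on these quantities alone is possible. Fix $m$, use the 1-norm, and choose $\beta>0$ so small that $[\beta]\in\Omega_m^{(1)}$ and $g(\beta)\ne0$. Take $s=0$ and

$$
A=\begin{bmatrix}0&t\\0&0\end{bmatrix}\in\Omega_m^{(2)},\qquad B=[\beta],\qquad E=\begin{bmatrix}0\\1\end{bmatrix}.
$$

For $k\ge2$ the $(1,2)$ block of $T^k$ is $\beta^{k-1}E+\beta^{k-2}AE$, so $\Delta E=g(\beta)\beta^{-2}\,[\,t,\ \beta\,]^T$. This is unbounded as $t\to\infty$, whereas $\|E\|=1$, $\alpha_p(A)=0$, and $\alpha_p(B)=\beta$ for all $t$ and $p$.

Al-Mohy and Liu [4, sect. 3] do obtain a bound in terms of norms of powers for the special blocks $B$ and $E$ associated with the $\varphi$-functions. It would be useful to know which other structures admit one.

## Appendix A. The branch of the logarithm

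We check the fact quoted from [3] that $g(Z)$ is the principal logarithm of $\mathrm e^{-Z}r_m(Z)$ on $\Omega_m^{(n)}$. The proof of Theorem 2.1 does not use it.

Let $w(z)=1-\mathrm e^{-z}r_m(z)$. The matrices in $\Omega_m^{(n)}$ are those whose eigenvalues lie in the open set $U=\{z:|z|<\mu_m,\ |w(z)|<1\}$. On $U$, both $g$ and the principal value $\log(1-w)$ are continuous logarithms of $1-w$ that vanish at $0$. It therefore suffices to show that $U$ is connected.

Put $\nu=m+\frac12$, and let $j_k$ be the positive zeros of the Bessel function $J_\nu$. With the normalization $q_m(0)=1$, the Padé remainder is [6, sect. 10.3]

$$
\mathrm e^z-r_m(z)=\frac{(-1)^mz^{2m+1}}{(2m)!\,q_m(z)}\int_0^1\mathrm e^{tz}t^m(1-t)^m\,\mathrm dt .
$$

By Poisson's integral and the product formula for $J_\nu$ [10, sects. 3.3, 15.41], the integral is a nonzero constant times $\mathrm e^{z/2}\prod_k\bigl(1+z^2/(4j_k^2)\bigr)$. If $z_1,\dots,z_m$ are the zeros of $q_m$, it follows that

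$$
\frac{zw'(z)}{w(z)}=2\nu-\frac z2+\sum_{k\ge1}\frac{2z^2}{4j_k^2+z^2}+\sum_{l=1}^m\frac z{z_l-z}.
$$

The leading coefficient of $q_m$ is $\pm m!/(2m)!$, so $\prod_l|z_l|=(m+1)\cdots(2m)$. The arithmetic–geometric mean inequality then gives $\mu_m\le(3m+1)/2<3\nu/2$. We also have $j_k>\nu$ and $\sum_kj_k^{-2}=1/(4\nu+4)$ [10, sects. 15.3, 15.51].

Now let $0<|z|<\mu_m$. Then $|4j_k^2+z^2|>7j_k^2/4$, so the first sum has modulus at most $\frac87|z|^2/(4\nu+4)<9\nu/14$. Each term of the second sum has real part greater than $-\frac12$, because $|z|<|z_l|$. Consequently

$$
\operatorname{Re}\frac{zw'(z)}{w(z)}>\nu\Bigl(2-\frac34-\frac9{14}-\frac12\Bigr)>0 .
$$

Thus $|w|$ increases along every radius of the disc. The set $U$ is therefore star-shaped about $0$, and hence connected. $\square$
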